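# Class-Weighted Classification: Many Classes Give Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study class-weighted classification with a large, possibly infinite, number of classes when each weight carries an independent random perturbation. Known distribution-free bounds on the excess zero-one risk are of order $\sqrt{H/n}$, where $H$ is the complexity of the hypothesis class, and they are at best indifferent to the number of classes. We show that the optimal rate improves as classes become more numerous. It is governed by the total probability $\tau$ of the $H$ most frequent classes after the first. First, for perturbations of size $\sigma$, we give an improper estimator with excess risk $O(H/(\sigma n)+\sqrt{\tau H/n})$ under every distribution. When all classes are rare, agnostic learning therefore proceeds at the rate of noiseless learning. Second, for smooth perturbations, the same estimator improves the second term to $(\tau/\sigma)^{1/3}(H/n)^{2/3}$, up to a logarithm. Finally, we prove matching lower bounds for every vector of class probabilities, up to constants in the first case and logarithms in the second, and we show that weighted empirical risk minimization can obtain none of these gains in the worst case.

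## 1 Introduction

Product catalogues, vocabularies and species inventories lead to classification problems with very many labels, most of them rare. Mistakes on different labels have different costs, and the usual response is to attach a weight $q_y$ to each class and minimize the weighted risk. The same objective arises under label shift, where $q_y$ is the ratio of the test and training frequencies of class $y$.

Xu, Dan, Khim and Ravikumar (2020) analyzed class weighting with such applications in mind. Their bounds for empirical risk minimization decay as $n^{-1/2}$ and grow polynomially with the number of classes $k$. For binary plug-in rules, they obtain sharper results from a margin condition shifted to the threshold that the weights determine, and they observe that this condition is hard to interpret. They also stress that the weights are seldom known with any precision.

The rate $n^{-1/2}$ cannot be improved at any fixed weighting. However, the distributions that prove this are tuned to the weights. With a million classes, that is a million coincidences between the costs and the data. It is natural to ask what the rate is at a *typical* weighting, and whether many classes help or hurt.

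In this paper, we answer both questions. The distribution and the hypothesis class $\mathcal F$ are arbitrary. Each weight is then multiplied by an independent factor $1+\sigma\xi_y$, and the learner is told the result. The table gives the minimax excess risk for $k$ equally likely classes, with $H=\log|\mathcal F|$ and with $\sigma$ and the confidence level held fixed. The last row holds up to logarithms.

| Weighting | $k\le H$ | $H\le k\le n$ | $k\ge n$ |
|---|---|---|---|
| Unperturbed | $\sqrt{H/n}$ | $\sqrt{H/n}$ | $\sqrt{H/n}$ |
| Random signs | $\sqrt{H/n}$ | $H/\sqrt{kn}$ | $H/n$ |
| Smooth perturbation | $(H/n)^{2/3}$ | $H/(k^{1/3}n^{2/3})$ | $H/n$ |

Our theorems cover every vector of class probabilities. They need no margin condition, the best classifier may have large risk, and the Bayes classifier need not lie in $\mathcal F$.

The mechanism is as follows. Slow rates come from two classifiers that disagree often and have nearly equal risk. We merge such a pair by predicting whichever of their two labels has the larger weight. If the disagreement is spread over many classes, then this rule, or a companion built from random preferences, beats the average of the pair by an amount proportional to the disagreement. The zero-one loss thus behaves like a strongly convex loss. The effect is uniform over $e^H$ hypotheses once the disagreement involves more than about $H$ classes, so only the mass of the $H$ largest classes can slow learning down.

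Section 2 gives the setup. Section 3 defines the estimator and states the upper bounds, Section 4 states the lower bounds, and Section 5 discusses limitations. All proofs are in the appendices.

### 1.1 Further Related Work

Fast classification rates usually rest on a margin condition (Tsybakov, 2004; Massart and Nédélec, 2006). Kamalaruban and Williamson (2018) give the corresponding lower bounds for a fixed cost. Without such a condition, the sharpest binary bounds (Mathiasen et al., 2026) and multiclass bounds (Cohen et al., 2025; Li et al., 2026) retain a term of order $n^{-1/2}$ unless the best risk in the class is small. Uncertain costs motivated the ROC convex hull of Provost and Fawcett (2001). Omnipredictors serve all binary weightings at once, again at rate $n^{-1/2}$ up to logarithms (Gibbs and Tibshirani, 2025).

The closest earlier work is that of Bousquet and Zhivotovskiy (2021). They obtain fast agnostic rates in binary classification by letting the learner abstain at a cost slightly below that of guessing. The idea of gaining on the region where two near-minimizers disagree comes from their paper and from aggregation under squared loss (Audibert, 2007; Mendelson, 2019). Our learner has no additional action, and its gain comes from differences between class weights.

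Perturbing an objective at random is the premise of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). We bound the curvature of a perturbed minimum by integration by parts, as Abernethy et al. (2014) do in online learning. The lower bounds use Assouad's method, and one adapts the staircase construction from monotone function estimation (Birgé, 1987), where the exponent $2/3$ is familiar. Our concern throughout is how the rate depends on the classes.

## 2 Preliminaries

### 2.1 Classification with Many Classes

We observe $n$ i.i.d. examples from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite or countable. We number the labels so that the probabilities $p_y=P(Y=y)$ satisfy $p_1\ge p_2\ge\cdots$, padding with zeros if necessary. The learner does not need to know this order.

**Definition 1.** The *head mass* at level $x>0$ is $\tau(x)=p_2+p_3+\dots+p_{\lceil x\rceil+1}$.

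Note that $\tau(mx)\le m\tau(x)$ for positive integers $m$.

For a classifier $f:\mathcal X\to\mathcal Y$ and a bounded vector $v$, put
$$r_y(f)=P(Y=y,\ f(X)\ne y),\qquad R_v(f)=\sum_y v_y\,r_y(f).$$
The excess $q$-risk of a classifier $h$, which need not belong to $\mathcal F$, is
$$\mathcal E_q(h)=R_q(h)-\inf_{f\in\mathcal F}R_q(f).$$
We also use the pseudometric
$$\rho(f,g)=P\big(\text{exactly one of } f(X),\,g(X)\text{ equals }Y\big).$$
Empirical versions are written $\hat R_q$ and $\hat\rho$. We make the usual measurability assumptions, and $C$ denotes an absolute constant.

### 2.2 Perturbed Weightings

**Definition 2.** Let $0<\sigma\le1/2$. A *$\sigma$-perturbed weighting* is $q_y=1+\sigma\xi_y$, where the $\xi_y$ are i.i.d. symmetric random variables, independent of the sample, with $0<|\xi_y|\le1$ almost surely and $\mathbb E|\xi_y|\ge1/4$.

Both $P$ and $\mathcal F$ are fixed before $q$ is drawn. Xu et al. normalize so that $\sum_yq_yp_y=1$, which would change our risks by a factor of at most two. Nominal weights other than one are treated in Corollary 2.

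Our two main examples are random signs and the *bump law*, whose density is proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$. The latter has $\mathbb E|\xi_y|\approx0.33$.

### 2.3 Merging Two Classifiers

A sign vector $\theta\in\{\pm1\}^{\mathcal Y}$ expresses a preference among labels. Define the *merge*
$$(f\vee_\theta g)(x)=\begin{cases}g(x)&\text{if }\theta_{g(x)}>\theta_{f(x)},\\ f(x)&\text{otherwise.}\end{cases}$$
For a given pair $f,g$ and labels $a\ne b$, let
$$m_{ab}=P\big(Y=a,\ \{f(X),g(X)\}=\{a,b\}\big),$$
and set $m_{aa}=0$. Write $\rho_a=\sum_bm_{ab}$ and $\rho_U=\sum_{a\in U}\rho_a$. Then
$$\rho(f,g)=\sum_a\rho_a,\qquad |r_a(f)-r_a(g)|\le\rho_a\le p_a.$$
The benefit of merging is measured by the bilinear form
$$\Gamma(v,\theta)=\tfrac12\sum_{a,b}v_a\,m_{ab}\,(\theta_a-\theta_b),$$
which we define for all bounded vectors $v$ and $\theta$.

**Lemma 1.** For every bounded $v$ and every sign vector $\theta$,
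$$R_v(f\vee_\theta g)+R_v(g\vee_\theta f)=R_v(f)+R_v(g)-\Gamma(v,\theta).$$

## 3 Fast Rates for Class Weighted Risk

We first treat finite $\mathcal F$ and then extend the results to infinite classes.

### 3.1 The Estimator

Fix $\delta\in(0,1)$ and put
$$H=\log(4|\mathcal F|/\delta),\qquad A=2^{23},\qquad H_j=A^jH.$$
We have not tried to optimize constants.

For each $j\ge0$, draw $N_j=\lceil e^{H_{j+1}/2}\rceil$ independent uniform sign vectors. The *pool* $\Theta_j$ consists of these vectors and their negatives. Let $\theta^q_y=\operatorname{sign}(q_y-1)$. Starting from $\mathcal F_0=\mathcal F$, define
$$\begin{aligned}
\mathcal F_{j+1}&=\{f\vee_\theta g:\ f,g\in\mathcal F_j,\ \theta\in\Theta_j\},\\
\mathcal G_j&=\{f\vee_\theta g:\ f,g\in\mathcal F_j,\ \theta\in\Theta_j\cup\{\theta^q\}\}.
\end{aligned}$$
Thus $\mathcal F_j\subseteq\mathcal F_{j+1}\subseteq\mathcal G_j$, and only the last merge may use the weights. Since $|\mathcal G_j|\le|\mathcal F_j|^2(2N_j+1)$, induction gives $|\mathcal F_j|\le e^{H_j}$ and $|\mathcal G_j|\le e^{H_{j+1}}$.

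The estimator $\hat f$ is the classifier obtained by minimizing, over $j\ge0$ and $h\in\mathcal G_j$, the criterion
$$\operatorname{crit}(j,h)=\max_{f\in\mathcal F}\left\{\hat R_q(h)-\hat R_q(f)+14\sqrt{\frac{\hat\rho(h,f)H_{j+1}}n}+\frac{14H_{j+1}}n\right\}.$$
This is an upper confidence bound on the excess risk. It tends to infinity with $j$, so a minimizer exists. The estimator takes no input describing $p$ or the law of the perturbation.

### 3.2 Excess Risk Bounds

Probabilities below are over the weights, the pools and the sample.

**Theorem 1.** For every $P$ and every $\sigma$-perturbed weighting, with probability at least $1-\delta$,
$$\mathcal E_q(\hat f)\le C\left(\frac H{\sigma n}+\sqrt{\frac{\tau(H)\,H}n}\right).$$

Suppose that every class but the largest has at most $\sigma^{-2}$ examples in expectation. Then the bound is $O(\log(|\mathcal F|/\delta)/(\sigma n))$. Apart from the factor $1/\sigma$, this is the classical bound for a class that contains a perfect classifier.

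The proof also explains where a margin-type condition comes from. If $\mathcal F$ contains the weighted Bayes classifier $f_q^*$, then Lemma 1 and Lemma 2(i) in the appendix show that, with probability at least $1-\delta$,
$$\rho(f,f_q^*)\le C\big(\mathcal E_q(f)/\sigma+\tau(H)\big)\quad\text{for all }f\in\mathcal F.$$
An inequality of this form is what margin assumptions are normally used to obtain.

Smooth perturbations also speed up learning on the large classes. Suppose that $\xi_y$ has a density $\varphi$ that is absolutely continuous on $\mathbb R$. Let $S=\varphi'/\varphi$ and define
$$\Phi(\tau)=\inf_{x\ge0}\big\{x\tau+\mathbb E(|S(\xi_1)|-x)_+\big\}.$$
This is $\tau$ times the conditional value at risk of $|S(\xi_1)|$ at level $\tau$.

**Theorem 2.** For every $P$, every such perturbation and every $\beta\in(0,1)$, with probability at least $1-\delta-\beta$,
$$\mathcal E_q(\hat f)\le C\left(\frac H{\sigma n}+\Big(\frac{\Phi(\tau(H))}{\sigma\beta}\Big)^{1/3}\Big(\frac Hn\Big)^{2/3}\right).$$
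For the bump law, $\Phi(\tau)\le C\tau\log^2(e/\tau)$.

We always have $\Phi\le\int|\varphi'|$. Hence, for fixed $\sigma$, $\beta$ and $\varphi$, the rate is at worst $(H/n)^{2/3}$, with no dependence on the number of classes.

### 3.3 Infinite Classes and Nominal Weights

Say that $\mathcal F$ has a *compression scheme of size $\ell$* at sample size $n$ if there is a reconstruction map with the following property. Given at most $n$ examples consistent with some member of $\mathcal F$, one can choose a sequence of at most $\ell$ of them, together with $\ell$ bits, from which the map produces a classifier consistent with them all.

**Corollary 1.** If $\mathcal F$ has such a scheme, then an estimator using $2n$ examples satisfies Theorems 1 and 2 with $H=\ell\log(2n+2)+\log(4/\delta)$ and an additional failure probability $\delta$.

Every PAC learnable multiclass family has a scheme of size polylogarithmic in $n$, even when $\mathcal Y$ is infinite (David et al., 2016; Brukhim et al., 2022). So all such families have agnostic rate $\tilde O(1/(\sigma n))$ when the classes are rare.

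Next, we allow any nominal weighting in the uncertainty set that Xu et al. use to define label conditional value at risk (LCVaR).

**Corollary 2.** Let $0\le w_y\le1/\alpha$ and $\sum_yw_yp_y=1$. Let $q_y=w_y(1+\sigma\xi_y)$, with both factors given to the learner. Then the preceding bounds are attainable with $n$ replaced by $\alpha n/2$, with $\tau$ computed from the sorted probabilities $w_yp_y$, and with an additional failure probability $e^{-\alpha n/8}$.

For the balanced weights $w_y=1/(kp_y)$, the head mass is at most $\lceil H\rceil/k$, however imbalanced $p$ may be.

## 4 Lower Bounds

The head mass is the right quantity for each individual $p$. In the next theorem, a learner may be randomized, may know $p$ and the law of the weights, and may output any classifier.

**Theorem 3.** Fix $p$, $\sigma$, $n$ and an integer $d$ with $1\le d\le\sigma^2(1-p_1)n$.

(a) Let the $\xi_y$ be random signs. There is a class with $|\mathcal F|=2^d$ such that, for every learner, some $P$ with class probabilities $p$ gives
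$$\mathcal E_q\ge c\left(\frac d{\sigma n}+\sqrt{\frac{\tau(d)\,d}n}\right)$$
with probability at least $1/16$. Here $c>0$ is absolute.

(b) Let the $\xi_y$ have a density $\varphi$ that is continuous and positive at zero. There is a class with $|\mathcal F|\le(n+1)^d$ such that, for every learner, some $P$ with class probabilities $p$ gives
$$\mathcal E_q\ge c\left(\frac d{\sigma n}+\Big(\frac{\tau(d)}\sigma\Big)^{1/3}\Big(\frac dn\Big)^{2/3}\right)$$
with probability at least $c$. Here $c>0$ depends only on $\varphi$.

In both cases, $\mathcal F$ contains a Bayes classifier for every value of $q$.

At a fixed confidence level, Theorem 1 is therefore optimal up to constants for random signs. Theorem 2 is optimal up to logarithms for the bump law.

The improvement needs both the perturbation and the freedom to leave $\mathcal F$.

**Proposition 1.** Fix $p$ and an integer $1\le d\le(1-p_1)n$. There is a class with $|\mathcal F|=2^d$ for which the following holds. Consider either any learner at the weighting $q\equiv1$, or a learner with values in $\mathcal F$ at a $\sigma$-perturbed weighting. Then some $P$ with class probabilities $p$ gives
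$$\mathcal E_q\ge\tfrac1{46}\sqrt{(1-p_1)d/n}$$
with probability at least $1/8$.

In particular, the proposition applies to weighted empirical risk minimization.

## 5 Discussion

We have determined how the difficulty of weighted classification at a typical weighting depends on the class probabilities. The benefit of many classes is largest when $H$ is much smaller than their number, as when one selects among trained models or fits parameters shared by all classes. If each class has its own parameters, the head mass is essentially $1-p_1$, and the remaining gain is the exponent in Theorem 2.

Three questions are left open. Our estimator is not computationally practical, and we do not know whether an efficient one attains these rates. For laws with sharp edges, such as the uniform law, Theorem 1 applies but we have not found the exact rate. Finally, the worst-case weights in LCVaR depend on $P$, so our results do not cover robust risks.

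## Appendix A. Organization

Appendix B shows what can be gained by merging a pair of classifiers. Appendix C derives the upper bounds, and Appendix D proves the lower bounds. The standard inequalities that we use are stated in Appendix E. For a vector $v$ and a set $U$ of labels, $v_U$ agrees with $v$ on $U$ and vanishes elsewhere. The symbol $\rho_U$ keeps its meaning from Section 2.3.

## Appendix B. Merging Details

**Proof of Lemma 1.** If $f(X)=g(X)$, or if neither is correct, the two merges make as many errors as $f$ and $g$. Otherwise, let $Y=a$ and let $b$ be the other prediction, so that $f$ and $g$ make one error in total. The merges make zero, one or two errors according as $\theta_a>\theta_b$, $\theta_a=\theta_b$ or $\theta_a<\theta_b$. This count equals $1-(\theta_a-\theta_b)/2$. Multiply by $v_a$ and integrate. ∎

For $f,g\in\mathcal F_j$, let
$$\gamma=\gamma_j(f,g)=\max\{\Gamma(q,\theta):\theta\in\Theta_j\cup\{\theta^q\}\}.$$
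The pool is symmetric, so $\gamma\ge0$. A merge agrees at each point with one of its arguments. Hence, by Lemma 1, some $h\in\mathcal G_j$ satisfies
$$2R_q(h)\le R_q(f)+R_q(g)-\gamma,\qquad\rho(h,g)\le\rho(f,g).\tag{1}$$

The next lemma is the main step. It says that the gain $\gamma$ pays for all of the disagreement, apart from that on a few labels.

**Lemma 2.** With probability at least $1-3\sum_{j\ge0}e^{-H_j}$, the following holds for all $j$ and all $f,g\in\mathcal F_j$. Writing $\rho=\rho(f,g)$, there is a set $U\subseteq\mathcal Y\setminus\{1\}$ with $|U|\le H_{j+1}$ such that:

(i) $\rho\le256\gamma/\sigma+8\rho_U$;

(ii) $\sum_{y\ge2}\xi_y\big(r_y(g)-r_y(f)\big)\le\rho_U+\rho/512$;

(iii) for every $z\in\{\pm1\}^U$, extended by zero, some $\theta\in\Theta_j$ has $\Gamma(z,\theta)\ge\Gamma(z,z)$.

**Proof.** Condition on $\Theta_0,\dots,\Theta_{j-1}$, which determine $\mathcal F_j$. There are at most $e^{2H_j}$ ordered pairs, so it suffices to bound the failure probability for one pair by $3e^{-3H_j}$. If $\rho=0$, take $U=\emptyset$. Otherwise, put $s=H_{j+1}/4=2^{21}H_j$ and
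$$\deg(y)=\sum_b(m_{yb}+m_{by}),\quad T=\{y:\deg(y)>\rho/s\},\quad L=\mathcal Y\setminus T,\quad U=T\setminus\{1\}.$$
The degrees sum to $2\rho$. Therefore
$$|T|\le2s,\qquad\sum_{y\in L}\deg(y)^2\le\frac{2\rho^2}s,\qquad\sum_{y\in L}\rho_y^2\le\frac{\rho^2}s.\tag{2}$$

Call a set of sign vectors *large* if its uniform measure is at least $4^{-s}e^{-3H_j}$. A large set, which may depend on $\xi$ but not on $\Theta_j$, is disjoint from $\Theta_j$ with probability at most
$$\exp(-N_j4^{-s}e^{-3H_j})\le\exp(-e^{s/2})\le e^{-3s}.$$
We use at most $4^s+2$ large sets below. The pool meets all of them, except with probability $e^{-3H_j}$.

*Part (iii).* For a uniform $\theta$ conditioned on $\theta_U=z$, the difference $\Gamma(z,\theta)-\Gamma(z,z)$ is linear in the remaining signs, and so is symmetric. The required set thus has measure at least $2^{-|U|-1}$ and is large.

*Part (ii).* The labels in $U$ contribute at most $\rho_U$. By Lemma 6 and (2), those in $L\setminus\{1\}$ contribute more than $\rho/512$ with probability at most $\exp(-s/2^{19})=e^{-4H_j}$.

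*Part (i), the labels in $L$.* Condition on $\xi_T$, and write $q=\tilde q+\sigma\xi_L$, so that $\tilde q$ is fixed. For a uniform $\theta$, the variable $W(\theta)=\Gamma(\tilde q,\theta_L)$ is symmetric. Choose a quantile $w$ with
$$\mathbb P(W\ge w)\ge e^{-3H_j}\ge\mathbb P(W>w).$$
The set $\{\theta:\theta_T=-\theta^q_T,\ W(\theta)\ge w\}$ is large. Let $\theta'$ be the first member of the pool in this set. The choice of $\theta'$ does not involve $\xi_L$.

The signs $\theta^q_L$ are uniform, so $W(\theta^q)\ge-w$ except with probability $e^{-3H_j}$. The vector $\eta=\theta^q+\theta'$ vanishes on $T$. By bilinearity,
$$2\gamma\ge\Gamma(q,\eta)=W(\theta^q)+W(\theta')+\sigma Z\ge\sigma Z,$$
where
$$Z=\Gamma(\xi_L,\eta)=\tfrac12\sum_{a\in L}\sum_b\xi_a\,m_{ab}\,(\eta_a-\eta_b).$$

Given $\xi_T$ and the pool, $Z$ is a function of the independent variables $(\xi_y)_{y\in L}$. For $a\in L$ and $b\ne a$, we have $\mathbb E[\xi_a\eta_a]=\mathbb E|\xi_a|\ge1/4$ and $\mathbb E[\xi_a\eta_b]=0$. Hence $\mathbb EZ\ge\rho_L/8$.

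The $(a,b)$ term of $Z$ is at most $2m_{ab}$ in absolute value, so changing $\xi_y$ changes $Z$ by at most $4\deg(y)$. By Lemma 6 and (2), we have $Z\ge\rho_L/8-\rho/64$ except with probability $\exp(-s/2^{16})=e^{-32H_j}$. It follows that
$$\rho_L\le16\gamma/\sigma+\rho/8.\tag{3}$$

*Part (i), the largest class.* The coefficient of $\theta_1$ in $\Gamma(q,\theta)$ is
$$\tfrac12\Big(q_1\rho_1-\sum_aq_am_{a1}\Big)\ge\tfrac14\rho_1-\tfrac34(\rho-\rho_1)=\tfrac14\rho-(\rho-\rho_1).$$
With probability at least $1/4$, a uniform $\theta$ has $\theta_1=1$ and a nonnegative contribution from the other coordinates. This is our last large set. Since the pool meets it,
$$\rho\le4\gamma+4(\rho-\rho_1)\le4\gamma+4\rho_L+4\rho_U.$$
Substituting (3) and using $\sigma\le1/2$ gives $\rho\le132\gamma/\sigma+8\rho_U$, which proves (i).

The failure probabilities add up to at most $2e^{-3H_j}+e^{-4H_j}+e^{-32H_j}\le3e^{-3H_j}$. ∎

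## Appendix C. Upper Bound Proofs

Throughout this appendix, $\tau=\tau(H)$. The number $\lambda\in(0,\sigma]$ is deterministic and will be chosen later, and $\kappa=\lambda/A^2$.

### C.1 Reduction to a Population Inequality

**Lemma 3.** With probability at least $1-4\sum_{j\ge1}e^{-H_j}$, the following implication holds for all $g_0\in\mathcal F$ and all $\epsilon\ge A^4H/(\lambda n)$. If for each $f\in\mathcal F$ there are $j$ and $h\in\mathcal G_j$ with
$$R_q(h)-R_q(f)+\kappa\rho(h,g_0)+\kappa\rho(g_0,f)+\tfrac14A^j\epsilon\le\epsilon,\tag{4}$$
then $\mathcal E_q(\hat f)\le\epsilon$.

**Proof.** Condition on the weights and pools. For $h\in\mathcal G_j$ and $f\in\mathcal F$, write
$$a=H_{j+1}/n,\qquad \rho=\rho(h,f),\qquad M=R_q(h)-R_q(f),$$
and let $\hat\rho$ and $\hat M$ be the empirical versions. Apply Lemma 7 twice with $x=3H_{j+1}$, and take a union bound over at most $e^{2H_{j+1}}$ pairs at each level. With the stated probability, all pairs satisfy
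$$|\hat M-M|\le4\sqrt{\rho a}+2a,\qquad|\hat\rho-\rho|\le\sqrt{6\rho a}+a\le\rho/2+4a.$$
Then $\rho\le2\hat\rho+8a$ and $\hat\rho\le2\rho+4a$, and so
$$M\le\hat M+14\sqrt{\hat\rho a}+14a\le M+24\sqrt{\rho a}+44a.\tag{5}$$
The left inequality gives $\mathcal E_q(\hat f)\le\min_{j,h}\operatorname{crit}(j,h)$. For the right side, the lower bound on $\epsilon$ gives
$$24\sqrt{\rho a}+44a\le\kappa\rho+188a/\kappa\le\kappa\rho+\tfrac14A^j\epsilon.$$

Now let $(j^*,h^*)$ minimize $R_q(h)+\kappa\rho(h,g_0)+A^j\epsilon/4$ over $j\ge0$ and $h\in\mathcal G_j$. This single pair satisfies (4) for every $f$. By the triangle inequality for $\rho$ and (5), $\operatorname{crit}(j^*,h^*)\le\epsilon$. ∎

The events of Lemmas 2 and 3 hold together with probability at least $1-4e^{-H}\ge1-\delta$. It remains to verify (4) on these events.

### C.2 Localization to the Head Mass

Let $\bar q=(q_1,1,1,\dots)$, and let $f^\circ$ minimize $R_{\bar q}$ over $\mathcal F$. Here and below, ties are broken by a fixed rule. Put
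$$b=2^{11}A\tau,\qquad\mathcal B_0=\{f\in\mathcal F:\rho(f,f^\circ)\le b\}.$$
Both $f^\circ$ and $\mathcal B_0$ depend on the weights only through $\xi_1$. Let $g_0$ minimize $R_q$ over $\mathcal B_0$.

**Lemma 4.** On the event of Lemma 2, every $f\in\mathcal F\setminus\mathcal B_0$ satisfies (4) with $j=0$ and some $h\in\mathcal G_0$, for all $\epsilon\ge0$.

**Proof.** Apply Lemma 2 at level zero to $(f,f^\circ)$, and let $\rho=\rho(f,f^\circ)>b$. Since $1\notin U$ and $|U|\le AH$, we have $\rho_U\le A\tau\le\rho/2048$. Optimality of $f^\circ$ and part (ii) give
$$R_q(f^\circ)-R_q(f)\le\sigma(\rho_U+\rho/512).$$
Part (i) gives $\gamma\ge\sigma(\rho-8\rho_U)/256$. For the merge $h$ in (1), it follows that
$$2\big(R_q(f)-R_q(h)\big)\ge\sigma(\rho/512-2\rho_U)\ge\sigma\rho/1024.$$
Each of $h$, $f$ and $g_0$ is within distance $\rho$ of $f^\circ$, so $\rho(h,g_0)+\rho(g_0,f)\le4\rho$. As $4\kappa\le\sigma/2048$, inequality (4) follows. ∎

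**Proof of Theorem 1.** Take $\epsilon=\lambda\tau+A^4H/(\lambda n)$. For $f\in\mathcal B_0$, use $j=0$ and $h=g_0$. The left side of (4) is then at most $2\kappa b+\epsilon/4\le\epsilon$. Lemma 4 handles all other $f$, so Lemma 3 gives $\mathcal E_q(\hat f)\le\epsilon$. Finally, choose $\lambda=\min\{\sigma,\sqrt{H/(n\tau)}\}$. ∎

### C.3 Smooth Perturbations

We now treat $\mathcal B_0$ more carefully. Define
$$\mathcal B_{j+1}=\{f\vee_\theta g:f,g\in\mathcal B_j,\ \theta\in\Theta_j\},\qquad V_j(v)=\min_{f\in\mathcal B_j}R_v(f).$$
Then $\mathcal B_j\subseteq\mathcal B_{j+1}\subseteq\mathcal F_{j+1}$, and each $V_j$ is concave. Since $\rho(f\vee_\theta g,f^\circ)\le\rho(f,f^\circ)+\rho(g,f^\circ)$, every member of $\mathcal B_j$ is within $2^jb$ of $f^\circ$.

Let $\zeta_1=0$, and let $\zeta_y$ for $y\ge2$ be fresh independent uniform variables on $[-1,1]$. Define
$$\omega_j=V_{j+1}(q)-\mathbb E_\zeta V_{j+1}(q+2\lambda\zeta),\qquad\Omega=\sum_{j\ge0}A^{-j}\omega_j.$$
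Each $\omega_j$ is nonnegative by concavity.

**Lemma 5.** $\mathbb E\Omega\le C\lambda^2\Phi(\tau)/\sigma$.

**Proof.** Condition on the pools and $\xi_1$, which fixes $f^\circ$ and all $\mathcal B_j$. Let $f'$ minimize $R_{q+2\lambda\zeta}$ over $\mathcal B_{j+1}$, and put $u_y=r_y(f^\circ)-r_y(f')$. Since $V_{j+1}(q)\le R_q(f')$ and $\zeta$ is centered,
$$\mathbb E\omega_j\le-2\lambda\sum_{y\ge2}\mathbb E[\zeta_yr_y(f')]=2\lambda\sum_{y\ge2}\mathbb E[\zeta_yu_y].$$

Let $t=2\lambda/\sigma$. Given the other coordinates, $u_y$ is a bounded function of $\xi_y+t\zeta_y$. Integration by parts gives
$$\int_{-1}^1z\,\varphi(x-tz)\,dz=-t\int_{-1}^1\frac{1-z^2}2\,\varphi'(x-tz)\,dz.$$
Also $\varphi'=0$ almost everywhere on $\{\varphi=0\}$. Therefore
$$\mathbb E[\zeta_yu_y]=-t\,\mathbb E\Big[\frac{1-\zeta_y^2}2S(\xi_y)u_y\Big]\le\frac t2\,\mathbb E|S(\xi_y)u_y|.$$

We have $|u_y|\le p_y$ and $\sum_y|u_y|\le2^{j+1}b$. For every $x\ge0$, this gives
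$$\mathbb E\sum_{y\ge2}|S(\xi_y)u_y|\le2^{j+1}bx+\mathbb E(|S(\xi_2)|-x)_+.$$
The infimum of the right side over $x$ is at most $2^{j+12}A\Phi(\tau)$. Hence $\mathbb E\omega_j\le2^{j+13}A\lambda^2\Phi(\tau)/\sigma$. Multiply by $A^{-j}$ and sum. ∎

**Proof of Theorem 2.** Work on the events of Lemmas 2 and 3.

*Step 1: near-minimizers are close.* Let $f,g\in\mathcal B_j$, and take $U$ from Lemma 2. For $z\in\{\pm1\}^U$, let $\theta$ be given by part (iii). Apply Lemma 1 to $(q+\lambda z,\theta)$ and to $(q-\lambda z,-\theta)$, and add. All four merges lie in $\mathcal B_{j+1}$, and the terms $\pm\Gamma(q,\theta)$ cancel. We obtain
$$V_{j+1}(q+\lambda z)+V_{j+1}(q-\lambda z)\le R_q(f)+R_q(g)-\lambda\Gamma(z,z).$$

Now take $z=(\operatorname{sign}\zeta)_U$ and average over $\zeta$. We have $\mathbb E_\zeta\Gamma(z,z)=\rho_U/2$. Since $\mathbb E[2\zeta\mid z]=z$, Jensen's inequality gives
$$\mathbb E_\zeta V_{j+1}(q\pm\lambda z)\ge V_{j+1}(q)-\omega_j.$$
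Thus $\lambda\rho_U\le2\big(R_q(f)+R_q(g)-2V_{j+1}(q)\big)+4\omega_j$. Combining this with part (i) and $\lambda\le\sigma$,
$$\lambda\rho(f,g)\le256\gamma_j(f,g)+16\big(R_q(f)+R_q(g)-2V_{j+1}(q)\big)+32\omega_j.\tag{6}$$

*Step 2: choice of level.* Put $\epsilon=\Omega+A^4H/(\lambda n)$. Let $j$ minimize $V_j(q)+A^j\epsilon$, and let $g$ minimize $R_q$ over $\mathcal B_j$. For $f\in\mathcal B_0$, write $e_f=R_q(f)-R_q(g)\ge0$. Comparing level $j$ with levels $0$ and $j+1$ gives
$$A^j\epsilon\le e_f+\epsilon,\qquad V_j(q)-V_{j+1}(q)\le A^{j+1}\epsilon.$$
Moreover, $\omega_j\le A^j\epsilon$. By (6),
$$\lambda\rho(f,g)\le256\gamma_j(f,g)+(32A+48)(e_f+\epsilon).$$
Let $h_f\in\mathcal G_j$ be the merge of $f$ and $g$ from (1). Its improvement $D_f=R_q(f)-R_q(h_f)$ is at least $(e_f+\gamma_j(f,g))/2$. Therefore
$$\rho(h_f,g)\le\rho(f,g)\le\frac{128A(D_f+\epsilon)}\lambda,\qquad A^j\epsilon\le2(D_f+\epsilon).\tag{7}$$

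*Step 3: verification of (4).* Given $f\in\mathcal B_0$, let $h$ be whichever of $h_f$ and $h_{g_0}$ has smaller $q$-risk, and put $D=R_q(f)-R_q(h)$. Because $R_q(g_0)\le R_q(f)$, we have $D\ge\max\{D_f,D_{g_0}\}$.

By (7), each of $f$, $g_0$ and $h$ is within $128A(D+\epsilon)/\lambda$ of $g$. The left side of (4) is thus at most
$$-D+\frac{512}A(D+\epsilon)+\frac12(D+\epsilon)\le\epsilon.$$
Lemmas 3 and 4 now give $\mathcal E_q(\hat f)\le\epsilon$.

By Lemma 5 and Markov's inequality, $\Omega\le C\lambda^2\Phi(\tau)/(\sigma\beta)$ except with probability $\beta$. The choice
$$\lambda=\min\Big\{\sigma,\ \Big(\frac{\sigma\beta H}{n\Phi(\tau)}\Big)^{1/3}\Big\}$$
proves the bound.

For the bump law, $|S(x)|\le2/(1-x^2)^2$, so $\mathbb E\exp\sqrt{|S(\xi_1)|/2}<\infty$. It follows that $\mathbb E(|S(\xi_1)|-x)_+\le Ce^{-\sqrt x/2}$. Take $x=4\log^2(e/\tau)$ in the definition of $\Phi$. ∎

### C.4 The Corollaries

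**Proof of Corollary 1.** This is a one-sided form of the compression argument of Littlestone and Warmuth (1986). We may assume $\ell\le n/2$, since otherwise the bounds are trivial. Let $\mathcal F'$ consist of all reconstructions from the first $n$ examples. There are at most $N=(2n+2)^\ell$ choices of indices and bits. The class $\mathcal F'$ is independent of $q$ and of the other $n$ examples.

Condition on $q$, and fix $f\in\mathcal F$ with $\mathcal E_q(f)\le1/n$. Compressing the examples that $f$ labels correctly produces an $h\in\mathcal F'$ for which the event $\{f(X)=Y\ne h(X)\}$ never occurs in the first sample.

For a fixed choice of indices and bits, at least $n/2$ examples are independent of the reconstruction. The probability that this event has mass above $x$ and misses all of them is at most $e^{-xn/2}$. A union bound with $x=2\log(N/\delta)/n$ gives $R_q(h)\le R_q(f)+3H/n$ with probability at least $1-\delta$. Now apply Theorems 1 and 2 to $\mathcal F'$ and the second sample. ∎

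**Proof of Corollary 2.** Retain each example independently with probability $\alpha w_Y$. Given their number, the retained examples are i.i.d. from the distribution with density $w_Y$ relative to $P$. Under that distribution, the class probabilities are $w_yp_y$, and the risk with weights $1+\sigma\xi$ equals $R_q$. By the Chernoff bound, at least $\alpha n/2$ examples are retained, except with probability $e^{-\alpha n/8}$. ∎

## Appendix D. Lower Bound Proofs

Both constructions give distributions $P_z$ on a countable domain, indexed by a sign vector $z$. We draw $z$ uniformly and independently of $q$. A bound on the probability averaged over $z$ then holds for some fixed $z$.

Any mass of class $y$ left unassigned is placed on a point where the label is always $y$. All members of $\mathcal F$ classify such points correctly. We also use the following fact: if $0\le G\le1$ and $\mathbb EG\ge\mu$, then $\mathbb P(G\ge\mu/2)\ge\mu/2$.

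### D.1 Disagreement Spread over All Classes

Let $W=\sum_{a\ne b}p_ap_b\ge1-p_1$, and let $t,\Delta\in(0,1]$. For $i\le d$ and each ordered pair $a\ne b$, create a point $(i,a,b)$ of mass $tp_ap_b/d$. Its label is $a$ with probability $(1+z_i\Delta)/2$, and $b$ otherwise. These points use mass $tp_a(1-p_a)$ of class $a$, whatever the value of $z$.

Let $f_z$ predict $a$ at $(i,a,b)$ if $z_i=1$, and $b$ otherwise. Put $\mathcal F=\{f_z:z\in\{\pm1\}^d\}$.

Flipping one $z_i$ changes the distribution by squared Hellinger distance at most $2\Delta^2tW/d$. Suppose that this is at most $1/(4n)$. Let $G$ be the fraction of the mass $tW$ on which the learner's output differs from $f_z$. Lemma 8, applied at each point, gives $\mathbb EG\ge1/4$. Hence $\mathbb P(G\ge1/8)\ge1/8$.

When all weights lie in $[1-\sigma,1+\sigma]$, a prediction different from that of $f_z$ costs, per unit mass, at least
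$$\tfrac12\big[(1-\sigma)(1+\Delta)-(1+\sigma)(1-\Delta)\big]=\Delta-\sigma.\tag{8}$$

**Proof of Proposition 1.** Take $t=1$ and $\Delta=\sqrt{d/(8Wn)}$. If $q\equiv1$, then (8) with $\sigma=0$ gives $\mathcal E_q\ge\Delta WG$.

If the output lies in $\mathcal F$, sum over both orders of each pair of labels. Each wrong coordinate then costs
$$\frac\Delta d\sum_{a\ne b}p_ap_bq_a\ge\frac{\Delta W}{2d},$$
so $\mathcal E_q\ge\Delta WG/2$. In both cases, $G\ge1/8$ gives the claim. ∎

### D.2 Disagreement within the Largest Classes

Let $\tau=\tau(d)>0$ and $w=\tau/(4d)$. Pair the labels as $(2i-1,2i)$ for $i\le\lceil d/2\rceil$. The probabilities are sorted, so $\sum_ip_{2i}\ge\tau/2$, and hence $\sum_i\lfloor p_{2i}/w\rfloor\ge d$. We can therefore create $d$ *chains*, each assigned to one pair of labels and allowed mass $w$ from each of the two.

Fix an integer $J\ge1$ and $0<\Delta\le1/(2J)$. Put $v=w/(4J)$ and $c_l=1+2(l-1)\Delta\in[1,2]$ for $1\le l\le J$. A chain with labels $(a,b)$ has sites $x_1,\dots,x_J$, each with its own sign $z_l$, and
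$$P_z(X=x_l,Y=a)=v,\qquad P_z(X=x_l,Y=b)=v(c_l+z_l\Delta).$$
Each site also has a private companion point with label $b$ and mass $v(c_l-z_l\Delta)$. A chain thus uses mass at most $w$ of either label, and the amounts do not depend on $z$. Flipping one sign gives squared Hellinger distance
$$2v\big(\sqrt{c_l+\Delta}-\sqrt{c_l-\Delta}\big)^2\le4v\Delta^2.$$
This is at most $1/(4n)$ provided that
$$\Delta^2\le dJ/(\tau n).\tag{9}$$

A Bayes classifier predicts $b$ at $x_l$ if $c_l+z_l\Delta>q_a/q_b$, and $a$ otherwise. The left side is nondecreasing in $l$. Let $\mathcal F$ consist of the rules that switch from $a$ to $b$ at one threshold on each chain. Then $|\mathcal F|=(J+1)^d$, and $\mathcal F$ always contains a Bayes classifier.

Call $x_l$ *tied* if $|q_a/q_b-c_l|\le\Delta/2$. A chain has at most one tied site. Let $\pi$ be the probability that it has one. At a tied site, the Bayes label is determined by $z_l$, and any other prediction costs at least $v\Delta/4$. Given $q$, Lemma 8 shows that the learner errs there with probability at least $1/4$.

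Let $G$ be the number of errors at tied sites, divided by $d$. Then $\mathbb EG\ge\pi/4$. So, under (9), with probability at least $\pi/8$,
$$\mathcal E_q\ge\frac\pi8\cdot\frac{dv\Delta}4=\frac{\pi\tau\Delta}{512J}.\tag{10}$$

**Proof of Theorem 3.** First suppose that $\sigma^2\tau(d)n\le d$. Then $d/(\sigma n)$ is the larger term in both (a) and (b). Use the construction of Section D.1 with
$$\Delta=3\sigma/2,\qquad t=\frac d{18\sigma^2Wn}\le1.$$
The Hellinger condition holds. By (8), $f_z$ is a Bayes classifier for every $q$, and
$$\mathcal E_q\ge\frac\sigma2\,tWG=\frac{Gd}{36\sigma n}.$$
This proves both parts in this case.

Now suppose that $\sigma^2\tau n>d$, where $\tau=\tau(d)$. Then the second terms are the larger ones, and we use the chains.

For (a), take $J=1$ and $\Delta=\sqrt{d/(\tau n)}\le1/2$. A site is tied whenever $q_a=q_b$, so $\pi\ge1/2$. Inequality (10) gives the claim.

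For (b), the ratio $q_a/q_b$ has density
$$x\mapsto\sigma^{-1}\,\mathbb E\Big[(1+\sigma\xi_b)\,\varphi\Big(\frac{x-1}\sigma+x\xi_b\Big)\Big].$$
Since $\varphi$ is bounded below near zero, there is $c_0\in(0,1]$, depending only on $\varphi$, such that this density is at least $c_0/\sigma$ on $[1-c_0\sigma,1+c_0\sigma]$. Take
$$J=\big\lceil(\sigma^2\tau n/d)^{1/3}\big\rceil\le n,\qquad\Delta=\frac{c_0\sigma}{2J}.$$
Then (9) holds. The $J$ windows that define ties are disjoint, lie in this interval, and have total length $c_0\sigma/2$. Hence $\pi\ge c_0^2/2$. Since $J\le2(\sigma^2\tau n/d)^{1/3}$, the right side of (10) is at least a constant multiple of $(\tau/\sigma)^{1/3}(d/n)^{2/3}$. ∎

## Appendix E. Standard Lemmas

**Lemma 6** (bounded differences; Boucheron et al., 2013, Theorem 6.2). Let $Z$ be a bounded function of independent random variables, and suppose that changing the $y$th variable changes $Z$ by at most $c_y$. Then $\mathbb P(Z-\mathbb EZ>t)$ and $\mathbb P(Z-\mathbb EZ<-t)$ are each at most $\exp(-2t^2/\sum_yc_y^2)$.

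The case of countably many variables follows from the finite case by martingale convergence.

**Lemma 7** (Bernstein; Boucheron et al., 2013, Theorem 2.10). Let $Z_1,\dots,Z_n$ be i.i.d. with $|Z_1|\le b$ and $\mathbb EZ_1^2\le v$. With probability at least $1-2e^{-x}$,
$$\Big|\frac1n\sum_{i=1}^nZ_i-\mathbb EZ_1\Big|\le\sqrt{\frac{2vx}n}+\frac{bx}{3n}.$$

**Lemma 8** (Le Cam; Tsybakov, 2009, Section 2.4). Suppose that discrete distributions $P$ and $P'$ have squared Hellinger distance
$$\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2\le\frac1{4n}.$$
Then their $n$-fold products are within total variation distance $1/2$, and every test between them has average error probability at least $1/4$.
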